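# The Order of Convergence of a Smoothing Newton-Type Algorithm with an Aggregated Semi-Infinite Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smoothing projected Newton-type algorithm of Qi, Ling, Tong and Zhou for semi-infinite programming aggregates the constraints $g(x,v)\le0$, $v\in V$, into one integral. This paper asks how much speed the aggregation costs. We assume locally Lipschitz second derivatives and a BD-regular limit $w^*$ with primal part $x^*$. The R-order is then at least $(\sqrt{17}-1)/2$, and this bound is attained. Suppose also that $g(x^*,\cdot)$ is analytic and not identically zero, and that strict complementarity holds in the lower level problem. Then every run converging to $w^*$ has R-order exactly $\max\{\sqrt{2+2\theta},\,2-2\theta\}$, where $\theta$ is the real log canonical threshold of $g(x^*,\cdot)$, truncated at 1. The run is Q-quadratic if and only if $1/|g(x^*,\cdot)|$ is integrable. For nondegenerate active points inside an interval, the order is $\sqrt3$. Resetting the slack variable gives Q-quadratic convergence without these additional conditions.

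**Key Words:** Semi-infinite programming, aggregated constraint, smoothing method, order of convergence, real log canonical threshold.

## 1 Introduction

Let $V=\{v\in\mathbb R^m: a\le v\le b\}$ with $a<b$. This paper concerns the semi-infinite programming (SIP) problem

$$\min\{f(x):\ g(x,v)\le0\ \ \forall\, v\in V\},\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\times\mathbb R^m\to\mathbb R$. Its KKT system involves $p\ge1$ attainers $v^1,\dots,v^p$ and a multiplier $u\in\mathbb R^p$. Qi, Ling, Tong and Zhou [11] express feasibility by the **aggregated constraint** $G(x)=\int_V[g(x,v)]_+dv\le0$, and smooth $G$ by

$$\bar G(t,x)=\frac12\int_V\Big(g(x,v)+\sqrt{g(x,v)^2+4t^2}\Big)dv .$$

With $\omega(x,v)=v+\nabla_vg(x,v)$, their smoothed optimality condition for the lower level problem $\max_{v\in V}g(x,v)$ is $\bar\phi(t,x,v)=0$, where

$$\bar\phi_j(t,x,v)=v_j-\tfrac12\Big(a_j+b_j+\sqrt{(a_j-\omega_j)^2+4t^2}-\sqrt{(b_j-\omega_j)^2+4t^2}\Big).$$

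Put $z=(x,u,v^1,\dots,v^p)$ and $w=(t,z,y)$, where $y$ is a slack variable. Up to the order of the rows, the system solved in [11] is

$$\Phi(w):=\begin{pmatrix}t\\K(t,z)\\ \bar G(t,x)+y\end{pmatrix}=0,\qquad w\in W:=\{w:\ u\ge0,\ y\ge0\},\tag{1.2}$$

where

$$K(t,z)=\Big(\nabla f(x)+\sum_{i=1}^pu_i\nabla_xg(x,v^i),\ \big(g(x,v^i)\big)_{i=1}^p,\ \big(\bar\phi(t,x,v^i)\big)_{i=1}^p\Big).$$

The algorithm of [11] converges superlinearly at a BD-regular solution of (1.2). Finding conditions for quadratic convergence was left there as an open problem. Other methods based on the aggregated constraint were shown to be superlinear in [3, 6, 7]. Quadratic rates are known for methods that omit this constraint [4, 16], and for a method that solves the lower level problem globally at each iteration [15]. The difficulty with (1.2) is that an integral of plus functions need not be strongly semismooth [14]. Semismoothness of such integrals was studied in [2, 12]. However, semismoothness estimates only bound the error of a single step from above, and do not determine the true rate.

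In this paper we ask: *what is the true order of convergence once the aggregated constraint is added, and which feature of the problem determines it?* To our knowledge this question has not been considered. For data with locally Lipschitz second derivatives and a BD-regular limit, we prove the following.

1. Convergence is Q-quadratic if $\int_V dv/|g(x^*,v)|<\infty$. The converse holds under lower level strict complementarity, provided some negative power of $|g(x^*,\cdot)|$ is integrable (Theorem 4.1). This answers the open problem of [11].
2. Suppose that $\{v\in V:|g(x^*,v)|\le s\}$ has volume $s^{\nu+o(1)}$ with $\nu>0$, as it does when $g(x^*,\cdot)\not\equiv0$ is analytic. Under lower level strict complementarity, every run has R-order exactly $\max\{\sqrt{2+2\theta},2-2\theta\}$, where $\theta=\min\{1,\nu\}$ (Theorem 4.2). The one-step estimate gives only $1+\theta$.
3. With no further assumption, the R-order is at least $(\sqrt{17}-1)/2$, and this is sharp (Theorem 4.3 and Section 5).
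4. If the slack is reset to zero after every step, convergence is Q-quadratic with no further assumption (Theorem 4.4).

Section 2 contains estimates for $\bar G$. In Section 3 we recall the algorithm and derive a two-sided recursion for its errors. Section 4 solves this recursion. Section 5 gives examples, and Section 6 closes with some comments.

We use the following notation. We write $A\lesssim B$ or $A=O(B)$ for an inequality that holds with a constant factor, for all large $k$ or all points near the solution. The relation $A\asymp B$ means $A\lesssim B\lesssim A$. The **R-order** of a sequence with errors $\varepsilon_k\to0$ is $\liminf_k|\log\varepsilon_k|^{1/k}$ (cf. [9, Chapter 9]). The sequence is **Q-quadratic** if $\varepsilon_{k+1}\lesssim\varepsilon_k^2$. Norms are Euclidean, $|V|$ is the volume of $V$, $\Pi_W$ is the projection onto $W$, and $\mathbf e_y$ is the unit vector of the coordinate $y$.

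## 2 Some Preliminaries

The following assumption is in force throughout the paper.

**(C1)** The functions $f$ and $g$ have locally Lipschitz second derivatives. The point $w^*$ solves (1.2), and $\Phi$ is BD-regular at $w^*$, that is, every limit of Jacobians $\Phi'(w)$ as $w\to w^*$ is nonsingular.

Since $G\ge0$ and $y^*\ge0$, we have $w^*=(0,z^*,0)$ and $G(x^*)=0$. Hence

$$h(v):=-g(x^*,v)\ge0\quad\text{on }V.$$

Let $\mu(s)$ be the volume of $\{v\in V:h(v)\le s\}$. The next conditions are assumed only where stated.

**(C2)** (Lower level strict complementarity) $\omega_j(x^*,v^{i*})\notin\{a_j,b_j\}$ for all $i$ and $j$.

**(C3)** $\int_Vh^{-\delta}dv<\infty$ for some $\delta\in(0,1]$.

**(C4)** $\mu(s)=s^{\nu+o(1)}$ as $s\downarrow0$, for some $\nu\in(0,\infty)$. In this case we put $\theta=\min\{1,\nu\}$.

If $h$ is analytic near $V$ and not identically zero, then $\mu(s)\sim cs^\nu|\log s|^j$ for some $c>0$, rational $\nu>0$ and integer $j\ge0$; see [1] and [5, Section 3]. Thus (C4) holds, and $\nu$ is called the real log canonical threshold of $h$ on $V$.

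For $s>0$ define

$$I(s)=\int_V\frac{dv}{h+s},\qquad J(s)=\int_V\frac{h\,dv}{(h+s)^2}.$$

**Lemma 2.1** *(i) We have $J(s)\le I(s)\le|V|/s$, and $sJ(s)\to0$ as $s\downarrow0$. If $s\lesssim s'$, then $sI(s)\lesssim s'I(s')$.*

*(ii) Under (C3), $sI(s)\lesssim s^\delta$, and $J(s)\to\int_Vh^{-1}dv$ as $s\downarrow0$.*

*(iii) Under (C4), condition (C3) holds, $I(s)=s^{\theta-1+o(1)}$ and $J(s)=s^{\theta-1+o(1)}$.*

**Proof.** (i) The function $sh/(h+s)^2$ is at most $1/4$ and tends to zero pointwise, so $sJ(s)\to0$. The last claim holds because $I(s)$ is nonincreasing and $sI(s)$ is nondecreasing.

(ii) The first claim follows from $s/(h+s)\le(s/h)^\delta$. The second follows by monotone convergence, as $h>0$ almost everywhere.

(iii) For $0<\delta<\theta$ we have $\int_Vh^{-\delta}dv=\delta\int_0^\infty\mu(s)s^{-1-\delta}ds<\infty$. So (ii) gives $J(s)\le I(s)\le s^{\theta-1+o(1)}$. If $\theta=1$, the matching lower bound is $J(s)\ge J(1)>0$. If $\theta<1$, fix $\epsilon>0$. The set $\{s^{1+\epsilon}<h\le s\}$ has volume $s^{\theta+o(1)}$, and the integrand of $J$ is at least $s^{\epsilon-1}/4$ on it. Let $\epsilon\downarrow0$. ∎

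For $t>0$, writing $g=g(x,v)$, define

$$\chi=\frac12\Big(1+\frac g{\sqrt{g^2+4t^2}}\Big),\qquad Y(t,x)=\int_V\chi h\,dv,\qquad S(t,x)=\int_V\frac{2\,dv}{\sqrt{g^2+4t^2}} .$$

Then $0<\chi<1$, $\partial_t\bar G=tS\le|V|$ and $\nabla_x\bar G=\int_V\chi\nabla_xg\,dv$. Part (i) below is a smoothed counterpart of the remainder computations in [2, 12]. What matters here is that its leading term has a fixed sign.

**Proposition 2.1** *Let $t>0$ and let $x$ be near $x^*$.*

*(i) $\bar G(t,x)-\bar G'(t,x)(t,x-x^*)=-Y(t,x)+O(\|x-x^*\|^2)$.*

*(ii) If $t+\|x-x^*\|\lesssim s$, then*

$$I(s)\lesssim S(t,x)\lesssim\frac st\,I(s),\qquad t^2J(s)\lesssim Y(t,x)\lesssim s^2J(s).$$

**Proof.** (i) Direct calculation gives $\bar G-t\,\partial_t\bar G=\int_V\chi g\,dv$. The left side of (i) therefore equals

$$\int_V\chi\,\big[g(x,v)+\nabla_xg(x,v)^T(x^*-x)\big]dv.$$

The bracket is $-h(v)+O(\|x-x^*\|^2)$, uniformly in $v$.

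(ii) There is a constant $C$ with $|g+h|\le Cs$ on $V$. Hence

$$\sqrt{g^2+4t^2}\lesssim h+s\lesssim\frac st\sqrt{g^2+4t^2},$$

which gives the bounds for $S$. Next, $\chi(1-\chi)=t^2/(g^2+4t^2)$, so $\chi\gtrsim t^2/(h+s)^2$. If $h\le2Cs$, then $\chi\le1\lesssim s^2/(h+s)^2$. If $h>2Cs$, then $g\le-h/2$ and $\chi\le1/2$, so $\chi\le8t^2/h^2\lesssim s^2/(h+s)^2$. Multiplying by $h$ and integrating gives the bounds for $Y$. ∎

## 3 The Algorithm and Its Error Recursion

Let $\Psi=\frac12\|\Phi\|^2$. The following is Algorithm 3.1 of [11] in our notation. Functions without an argument are evaluated at $w^k$, and a fraction with zero denominator is $+\infty$.

**Algorithm 3.1**

**Step 0.** Take $\alpha,\eta,\rho,\sigma\in(0,1)$, $p_1>0$, $p_2>2$ and $0<\bar t<1/\alpha$. Take $w^0\in W$ with $t_0=\bar t$. Put $\bar w=(\bar t,0,0)$, $\beta_{-1}=\alpha$ and $k=0$.

**Step 1.** Put

$$\gamma_k=\min\Big\{1,\frac{t_k}{|\partial_t\Psi|},\frac{\eta\|\Phi\|}{\|\nabla\Psi\|},\frac{\eta\Psi}{\|\nabla\Psi\|^2}\Big\},\qquad\pi^k=w^k-\Pi_W(w^k-\gamma_k\nabla\Psi).$$

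Stop if $\pi^k=0$. Otherwise put $\beta_k=\min\{\beta_{k-1},\alpha\|\pi^k\|^2\}$.

**Step 2.** Put $d_G=-\gamma_k\nabla\Psi+\beta_k\bar w$, and solve $\Phi+\Phi'd_N=\beta_k\bar w$. Use $d_G$ in place of $d_N$ if this system is unsolvable or if $-\nabla\Psi^Td_N<p_1\|d_N\|^{p_2}$.

**Step 3.** Put $\tilde d_G(\lambda)=\Pi_W(w^k+\lambda d_G)-w^k$, and define $\tilde d_N(\lambda)$ likewise. Let $\bar d(\lambda)$ minimize $\|\Phi+\Phi'd\|$ over the segment joining these two vectors. Set $w^{k+1}=w^k+\bar d(\lambda)$ for the largest $\lambda\in\{1,\rho,\rho^2,\dots\}$ such that

$$\Psi(w^k+\bar d(\lambda))\le\Psi+\sigma\nabla\Psi^T\tilde d_G(\lambda).\tag{3.1}$$

Increase $k$ by one and return to Step 1.

As observed in [11, Proposition 4.1], the choice of $\gamma_k$ keeps $t_k$ positive. Indeed, the $t$-component of every $d$ on the segment in Step 3 satisfies

$$t_k+d_t\ge(1-\lambda)t_k+\lambda\beta_k\bar t.\tag{3.2}$$

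A **run** means an infinite sequence generated by the algorithm that has $w^*$ as an accumulation point. We write

$$E_k=\|w^k-w^*\|,\qquad e_k=\|(t_k,z^k-z^*)\|,\qquad Y_k=Y(t_k,x^k).$$

The next lemma refines the local analysis of [11, 17], from which we take the argument for the unit step.

**Lemma 3.1** *There is $\epsilon_0>0$, independent of $\bar t$, such that the following hold whenever $E_k\le\epsilon_0$.*

*(i) $\|\pi^k\|\asymp E_k/D_k$, where $D_k=1+|\partial_t\Psi(w^k)|/t_k$.*

*(ii) The Newton direction and the step $\lambda=1$ are accepted, $t_{k+1}\ge\beta_k\bar t$, and*

$$w^{k+1}=w^*+Y_k\mathbf e_y+O(e_k^2+\beta_k).\tag{3.3}$$

*The same expansion holds for $w^k+d_N$.*

*(iii) $E_{k+1}\le E_k/2$ and $E_{k+1}\lesssim E_k^2(1+J(E_k))$.*

*In particular, every run converges to $w^*$.*

**Proof.** By BD-regularity, $\Phi'$ and its inverse are bounded at points near $w^*$ with $t>0$ [10]. The map $K$ is strongly semismooth by [11, Proposition 2.3], so $K=K'\cdot(t_k,z^k-z^*)+O(e_k^2)$. Since $\Phi'\mathbf e_y=\mathbf e_y$, Proposition 2.1(i) gives, for every $d$,

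$$\Phi+\Phi'd=\Phi'\cdot(w^k+d-w^*-Y_k\mathbf e_y)+O(e_k^2).\tag{3.4}$$

Moreover, $0\le Y_k\lesssim E_k^2J(E_k)=o(E_k)$. Taking $d=0$, we obtain

$$\|\Phi\|\asymp\|\nabla\Psi\|\asymp E_k,\qquad\nabla\Psi^T(w^k-w^*)\asymp E_k^2.$$

(i) The last two terms in the definition of $\gamma_k$ are thus bounded away from zero, so $\gamma_k\asymp1/D_k$. Nonexpansiveness gives $\|\pi^k\|\lesssim\gamma_kE_k$. The projection inequality $(\pi^k-\gamma_k\nabla\Psi)^T(w^*-w^k+\pi^k)\le0$ gives

$$\gamma_k\nabla\Psi^T(w^k-w^*)\le\|\pi^k\|\,(E_k+\|\nabla\Psi\|).$$

Hence $\|\pi^k\|\gtrsim\gamma_kE_k$. This proves (i), and shows that $0<\beta_k\lesssim E_k^2$.

(ii) We have $\|d_N\|\lesssim E_k$ and $-\nabla\Psi^Td_N=\|\Phi\|^2-\beta_k\bar t\,t_k\gtrsim E_k^2$. As $p_2>2$, the direction $d_N$ is accepted. By (3.4), the two estimates

$$\Phi+\Phi'd=O(e_k^2+\beta_k),\qquad w^k+d=w^*+Y_k\mathbf e_y+O(e_k^2+\beta_k)$$

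are equivalent. The first holds for $d_N$. Because $w^*+Y_k\mathbf e_y\in W$, the second passes from $d_N$ to $\tilde d_N(1)$. By minimality, the first passes from $\tilde d_N(1)$ to $\bar d(1)$. It follows that $\Psi(w^k+\bar d(1))=o(E_k^2)$. On the other hand,

$$-\nabla\Psi^T\tilde d_G(1)\le\gamma_k\|\nabla\Psi\|^2+\beta_k\bar t\|\nabla\Psi\|\le\eta\Psi+O(E_k^3).$$

So (3.1) holds for $\lambda=1$. This gives (3.3), and (3.2) gives $t_{k+1}\ge\beta_k\bar t$.

(iii) This follows from (3.3) and the bound for $Y_k$. All the constants above depend on $\bar t$ only through the bound $\bar t<1/\alpha$. ∎

By (3.3), the term $Y_k$, which may exceed $E_k^2$, enters only the slack. It reaches the other variables one iteration later, through $\beta_{k+1}$. To follow this delay along a run, put

$$s_{k+1}=e_k^2+\beta_k,\qquad r_{k+1}=\frac{s_{k+1}}{\beta_k}\ge1,\qquad M_k=\min\Big\{E_k,\frac1{I(s_k)}\Big\}.$$

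Lemma 3.1 and the bound $Y_{k-1}\lesssim e_{k-1}^2J(e_{k-1})\lesssim e_{k-1}$ give

$$s_k/r_k\lesssim t_k\le e_k\lesssim s_k,\qquad s_{k+1}\lesssim E_k^2\lesssim s_k.\tag{3.5}$$

**Proposition 3.1** *Along every run, $r_{k+1}\lesssim r_k^2$ and*

$$r_k^{-2}M_k^2\lesssim s_{k+1}\lesssim r_k^2M_k^2,\tag{3.6}$$

$$r_k^{-4}\big(s_{k+1}+s_k^2J(s_k)\big)\lesssim E_{k+1}\lesssim s_{k+1}+s_k^2J(s_k).\tag{3.7}$$

**Proof.** At $w^k$ we have

$$\partial_t\Psi=t_k+K^T\partial_tK+t_kS\,(\bar G+y_k).\tag{3.8}$$

Here $\partial_tK$ and $t_kS$ are bounded, and $\|K\|+\bar G\lesssim e_k\lesssim r_kt_k$. So $\partial_t\Psi/t_k=Sy_k+O(r_k)$. Proposition 2.1(ii) with $s=s_k$ now yields

$$r_k^{-1}\big(1+I(s_k)y_k\big)\lesssim D_k\lesssim r_k\big(1+I(s_k)y_k\big).$$

Since $I(s_k)e_k\lesssim1$ and $E_k\asymp e_k+y_k$, we have $e_k\lesssim M_k$ and

$$\frac{E_k}{1+I(s_k)y_k}\asymp\frac{E_k}{1+I(s_k)E_k}\asymp M_k.$$

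By Lemma 3.1(i), $M_k/r_k\lesssim\|\pi^k\|\lesssim r_kM_k$. Also $\beta_{k-1}=s_k/r_k\gtrsim M_k^2/r_k^2$ by (3.5). Therefore

$$r_k^{-2}M_k^2\lesssim\beta_k\lesssim r_k^2M_k^2.$$

Together with $e_k\lesssim M_k$, this gives (3.6) and $r_{k+1}=1+e_k^2/\beta_k\lesssim r_k^2$.

The upper bound in (3.7) follows from (3.3) and Proposition 2.1(ii). For the lower bound, (3.5) gives $s_{k+1}\lesssim r_{k+1}E_{k+1}$. Then (3.3) gives $Y_k\le y_{k+1}+O(s_{k+1})\lesssim r_{k+1}E_{k+1}$. Finally, $s_k^2J(s_k)\lesssim r_k^2t_k^2J(s_k)\lesssim r_k^2Y_k$. ∎

It remains to control the factors $r_k$.

**Proposition 3.2** *(i) Every run has R-order at least 2 or satisfies $r_k=s_k^{o(1)}$.*

*(ii) Under (C2) and (C3), the sequence $\{r_k\}$ is bounded. Hence $t_k\asymp e_k\asymp s_k$ and*

$$s_{k+1}\asymp\min\{E_k,1/I(s_k)\}^2,\qquad E_{k+1}\asymp s_{k+1}+s_k^2J(s_k).\tag{3.9}$$

**Proof.** If $r_{k+1}>2$, then $s_{k+1}\le2e_k^2$. So there is $C_1\ge1$ such that, for large $k$,

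$$r_{k+1}>2\ \Longrightarrow\ s_{k+1}\le C_1s_k^2.\tag{3.10}$$

(i) If $r_k>2$ for all large $k$, then (3.10) and $E_k^2\lesssim s_k$ give R-order at least 2. Otherwise fix $\epsilon>0$ and put $Z_k=r_ks_k^\epsilon$. Then $\liminf Z_k=0$. By (3.10) and $r_{k+1}\lesssim r_k^2$,

$$Z_{k+1}\le\max\{2s_{k+1}^\epsilon,\,CZ_k^2\}$$

for some $C\ge1$. By induction, $Z_k\le1/C$ for all large $k$. Thus $1\le r_k\le s_k^{-\epsilon}$ eventually.

(ii) Under (C2), the square roots in $\bar\phi$ stay away from zero, so $\partial_tK=O(t_k)$. Now (3.8) gives $D_k\lesssim1+r_kI(s_k)E_k$. By Lemmas 2.1(ii) and 3.1(i),

$$e_k/\|\pi^k\|\lesssim1+r_ks_k^\delta.$$

Also $e_k^2/\beta_{k-1}\lesssim r_ks_k\le r_ks_k^\delta$. Hence, for some $C_2$ and all large $k$,

$$r_{k+1}\le C_2\max\{1,r_ks_k^\delta\}^2.\tag{3.11}$$

Suppose that $r_ks_k^\delta\ge1$ for all large $k$. Then $r_k\to\infty$, and by (3.10) the numbers $\ell_k=-\log(C_1s_k)$ eventually satisfy $\ell_{k+1}\ge2\ell_k>0$. By (3.11), $0\le\log r_{k+1}\le2\log r_k-\delta\ell_k$ for large $k$. Therefore

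$$0\le\frac{\log r_{k+1}}{\ell_{k+1}}\le\frac{\log r_k}{\ell_k}-\frac\delta2$$

for all large $k$, which is impossible.

So $r_ks_k^\delta<1$ for arbitrarily large $k$. For such a $k$, (3.11) gives $r_{k+1}\le C_2$, and hence $r_{k+1}s_{k+1}^\delta<1$ again. Induction shows that $\{r_k\}$ is bounded. ∎

## 4 Convergence Analysis

We begin with quadratic convergence. The integral in the next theorem also occurs in [11, Proposition 4.3], as a hypothesis for feasibility.

**Theorem 4.1** *Assume (C1). If*

$$\int_V\frac{dv}{|g(x^*,v)|}<\infty,\tag{4.1}$$

*then every run is Q-quadratic. If (C2) and (C3) hold and (4.1) fails, then no run is Q-quadratic. In particular, under (C2) and (C3), no run is Q-quadratic when $m=1$.*

**Proof.** Under (4.1) the function $J$ is bounded, and Lemma 3.1(iii) applies.

Now let (C2) and (C3) hold and (4.1) fail, so that $J(s_k)\to\infty$. Suppose that $E_{k+1}\lesssim E_k^2$. By (3.9), $s_k^2J(s_k)\lesssim E_k^2$, so $s_k=o(E_k)$. Thus $\{s_k\}$ has R-order at least 2, and $s_{k+1}=o(E_{k+1})=o(E_k^2)$. The first relation in (3.9) then forces

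$$s_{k+1}\asymp I(s_k)^{-2}\gtrsim s_k^{2-2\delta}.$$

So $\{s_k\}$ has R-order less than 2, a contradiction.

If $m=1$, then $h(v)\lesssim|v-v^{1*}|$, so (4.1) fails. ∎

Put $L_k=-\log s_k$ and $c_k=L_{k+1}/L_k$. By (3.5), $s_k^2/r_k^2\lesssim e_k^2\le s_{k+1}\lesssim s_k$. Hence, if $r_k=s_k^{o(1)}$, then

$$1-o(1)\le c_k\le2+o(1).\tag{4.2}$$

**Theorem 4.2** *Assume (C1), (C2) and (C4), and let*

$$q(\theta)=\max\{\sqrt{2+2\theta},\ 2-2\theta\}.$$

*Then every run satisfies*

$$\lim_{k\to\infty}\frac{\log E_{k+2}}{\log E_k}=q(\theta)^2,\tag{4.3}$$

*and so has R-order exactly $q(\theta)$. Without (C2), every run satisfies (4.3) or has R-order at least 2.*

**Proof.** By Lemma 2.1(iii) and Proposition 3.2, it suffices to prove (4.3) when $r_k=s_k^{o(1)}$. Put $A=2+2\theta$, $B=2-2\theta$ and $\Lambda_k=-\log E_k$. Taking logarithms in (3.7) and (3.6), we obtain

$$\Lambda_{k+1}=\big(\min\{c_k,1+\theta\}+o(1)\big)L_k,\tag{4.4}$$

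$$L_{k+2}=2\max\{\Lambda_{k+1},(1-\theta)L_{k+1}\}+o(L_{k+1}).$$

Hence $c_{k+1}=T(c_k)+o(1)$, where

$$T(c)=\max\{B,\min\{2,A/c\}\}.$$

Case (a): $B^2\ge A$. Then $T\ge B$ everywhere, and $T(c)=B$ for $c\ge B$. So $c_k\to B$.

Case (b): $B^2<A$. Let $c_-=\max\{B,A/2\}$. Then $c_-\le\sqrt A$, and $U=[c_-,A/c_-]$ is contained in $[B,2]$. The map $T$ sends $[1,2]$ into $[c_-,2]$, sends $[c_-,2]$ into $U$, and equals $A/c$ on $U$. By (4.2) and the continuity of $T$, the distance from $c_k$ to $U$ tends to zero. So $c_kc_{k+1}\to A$.

In both cases

$$c_kc_{k+1}\to q(\theta)^2,\tag{4.5}$$

and therefore $c_{k+2}/c_k\to1$. By (4.4), $\Lambda_{k+3}/\Lambda_{k+1}=(1+o(1))L_{k+2}/L_k$, which proves (4.3). ∎

Call a zero of $h$ in $V$ **nondegenerate** if two conditions hold there. First, $\partial h/\partial v_j\ne0$ for each coordinate that is at a bound. Second, the Hessian of $h$ in the remaining, free, coordinates is positive definite.

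**Corollary 4.1** *Assume (C1), and let all zeros of $h$ in $V$ be nondegenerate. Let $m_0$ be the largest number of free coordinates of a zero. Then every run behaves as follows.*

*(i) If $m=m_0=1$, then $E_{k+2}\asymp E_k^3$. The R-order is $\sqrt3$.*

*(ii) If $(m,m_0)=(1,0)$ or $(2,2)$, then $E_{k+1}\lesssim E_k^2|\log E_k|$ and $E_{k+2}\gtrsim E_k^4|\log E_k|$. The R-order is 2, but the run is not Q-quadratic.*

*(iii) In all other cases, and in particular if $m\ge3$, the run is Q-quadratic.*

**Proof.** Nondegeneracy implies (C2), and the zeros are finite in number. Near a zero $\bar v$ we have $h(v)\asymp\|v'-\bar v'\|^2+\|v''-\bar v''\|$ on $V$, where $v'$ collects the free coordinates and $v''$ the others. Hence $\mu(s)\asymp s^{m-m_0/2}$. In case (iii) the exponent exceeds 1, so (4.1) holds.

Integration gives $I(s)\asymp J(s)\asymp s^{-1/2}$ in case (i), and $I(s)\asymp J(s)\asymp|\log s|$ in case (ii). In both cases $E_k\lesssim s_k^{1/2}\lesssim1/I(s_k)$. So (3.9) gives $s_{k+1}\asymp E_k^2$ and

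$$E_{k+2}\asymp E_{k+1}^2+E_k^4J(E_k^2).\tag{4.6}$$

The claims follow from (4.6) and Lemma 3.1(iii). ∎

The minimum of $q(\theta)$ over $(0,1]$ is the positive root of $q^2+q=4$, namely

$$q_0=\frac{\sqrt{17}-1}2=1.5615\ldots$$

The next theorem shows that this lower bound survives when $h$ is flat, vanishes on a set of positive volume, or behaves differently at different scales.

**Theorem 4.3** *Under (C1) alone, every run has R-order at least $q_0$.*

**Proof.** By Proposition 3.2(i), we may assume that $r_k=s_k^{o(1)}$. Put $P_k=(s_kI(s_k))^2$. By (3.5) and (3.7),

$$s_{k+2}\lesssim E_{k+1}^2\lesssim s_{k+1}^2+s_k^2P_k.$$

By (3.6), $P_k\lesssim r_k^2s_k^2/s_{k+1}$. Since $s_k\lesssim s_{k-1}$, Lemma 2.1(i) also gives $P_k\lesssim P_{k-1}\lesssim r_{k-1}^2s_{k-1}^2/s_k$. Therefore

$$L_{k+2}\ge\min\big\{2L_{k+1},\ \max\{4L_k-L_{k+1},\ L_k+2L_{k-1}\}\big\}-o(L_k).$$

Fix $q\in(1,q_0)$. Then $q^2+q<4$, $q^3<4$ and $q^4<6$. Let $\epsilon>0$ be sufficiently small, depending on $q$. For all large $k$ we have $1-\epsilon\le c_k\le2+\epsilon$, and

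$$c_{k+1}\ge2-\epsilon\qquad\text{or}\qquad c_kc_{k+1}\ge\max\{4-c_k,\ 1+2/c_{k-1}\}-\epsilon.\tag{4.7}$$

Call $k$ *slow* if $c_k<q$, and *fast* otherwise. If $k$ is slow, (4.7) gives $c_{k+1}\ge2-\epsilon$ or $c_kc_{k+1}\ge q^2$. In particular, no two consecutive large indices are slow.

We claim that for each large fast index $j$ there is a fast index $i$ with $j-4\le i<j$ and

$$c_{i+1}\cdots c_j\ge q^{\,j-i}.$$

Put $k=j-1$. If $k$ is fast, take $i=k$. If $k$ is slow and $c_kc_{k+1}\ge q^2$, take $i=k-1$. In the remaining case, $c_k<q<2-\epsilon\le c_{k+1}$. Then (4.7), applied at $k-1$, gives $c_{k-1}c_k\ge1+2/c_{k-2}-\epsilon$. Using $1-\epsilon\le c_{k-2}\le2+\epsilon$, we get

$$c_{k-1}c_kc_{k+1}\ge4-O(\epsilon)>q^3,\qquad c_{k-2}c_{k-1}c_kc_{k+1}\ge6-O(\epsilon)>q^4.$$

One of $k-2$ and $k-3$ is fast, and it serves as $i$. This proves the claim.

Iterating the claim gives $L_{j+1}\gtrsim q^j$ for fast $j$. If $j$ is slow, then $j-1$ is fast and $L_{j+1}\ge(1-\epsilon)L_j$. So $L_k\gtrsim q^k$ for all large $k$. As $E_k^2\lesssim s_k$, the R-order is at least $q$. Let $q\uparrow q_0$. ∎

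**Remark.** Suppose that $\beta_k$ is chosen instead as $\alpha\min\{1,\Psi(w^k)\}$, in the manner of [13]. Parts (ii) and (iii) of Lemma 3.1 remain valid, since they use only $0<\beta_k\lesssim E_k^2$. They give $t_{k+1}\asymp e_{k+1}\asymp E_k^2$, and Proposition 2.1(ii) then yields (4.6). Under (C4) it follows that $E_{k+2}=E_k^{2+2\theta+o(1)}$. So the order $\sqrt3$ also occurs with this rule, but the order now tends to $\sqrt2$ as $\theta\downarrow0$. The term $t_k/|\partial_t\Psi|$ in $\gamma_k$, which serves in [11] to keep $t_k$ positive, is what lifts the worst case to $q_0$.

We next show that the loss of order reaches $x^k$ itself. Under (C2) we can write $K(t,z)=\hat K(t^2,z)$ near $(0,z^*)$, where $\hat K$ has a Lipschitz derivative. Let $\hat K_1$ and $\hat K_z$ be its partial derivatives. The matrix $\Phi'$ is block triangular with diagonal blocks $1,\hat K_z,1$. So $\hat K_z(0,z^*)$ is nonsingular, and we may put

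$$\xi=\hat K_z(0,z^*)^{-1}\hat K_1(0,z^*).$$

**Proposition 4.1** *Assume (C1), (C2) and (C4) with $\theta<1$. If $u^*>0$ and the $x$-part of $\xi$ is nonzero, then in every run the sequence $\{x^k\}$ has R-order exactly $q(\theta)$.*

**Proof.** Write $q=q(\theta)$, so that $1+\theta<q<2$. Let $\hat w^{k+1}=w^k+d_N$ be the Newton point of iteration $k$. Its $t$-component is $\beta_k\bar t$. Taylor expansion of $\hat K$ and Proposition 2.1(i) turn the Newton equation into

$$\hat z^{k+1}-z^*=(t_k^2-2t_k\beta_k\bar t)(\xi+o(1))+O(t_k^4+\|z^k-z^*\|^2),\tag{4.8}$$

$$\hat y_{k+1}=Y_k-\bar G'(t_k,x^k)(\beta_k\bar t,\ \hat x^{k+1}-x^*)+O(t_k^2).\tag{4.9}$$

Since $\beta_k\lesssim t_k\asymp e_k$, (4.8) gives $\hat z^{k+1}-z^*=O(t_k^2)$.

Fix $q'$ with $\max\{1+\theta,q^2/2\}<q'<q$. By (4.5), $c_k\ge q'$ for infinitely many $k$, and we consider only these indices. They satisfy $c_{k-1}\le q^2/q'+o(1)$. Since $q^2/q'<2$ and $Y_k=s_k^{1+\theta+o(1)}$, we have

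$$t_{k-1}^2=o(t_k),\qquad s_{k+1}=o(Y_k),\qquad\beta_k=o(t_k).$$

Consider iteration $k-1$. There $\partial_t\bar G\lesssim t_{k-1}^\delta\to0$, so (4.9) gives $\hat y_k\ge-o(t_k)$. As $u^*>0$, the projection changes $\hat w^k$ by $o(t_k)$. The residual $\Phi+\Phi'\bar d(1)$ of this iteration therefore has norm at most $\beta_{k-1}\bar t+o(t_k)$. By (3.2), its first component $t_k$ is at least $\beta_{k-1}\bar t$. So the residual equals $\beta_{k-1}\bar w+o(t_k)$. Hence $w^k=\hat w^k+o(t_k)$, and $z^k-z^*=o(t_k)$.

Now consider iteration $k$. By Lemma 3.1(ii), $\hat y_{k+1}=Y_k+O(s_{k+1})>0$, so $\hat w^{k+1}\in W$. The same comparison of residuals, now without an error term, gives $w^{k+1}=\hat w^{k+1}$. By (4.8),

$$z^{k+1}-z^*=t_k^2\xi+o(t_k^2).$$

Since $|\log t_k|^{1/k}\to q$, the R-order of $\{x^k\}$ is at most $q$. It is at least $q$ by Theorem 4.2. ∎

Finally, (3.3) shows how to remove the loss. We use a slack reset, a familiar device in nonlinear programming [8, Chapter 19].

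**Theorem 4.4** *Assume (C1). Modify Algorithm 3.1 by setting $y_{k+1}=0$ at the end of Step 3. Then $\Psi(w^{k+1})$ is still bounded by the right side of (3.1), and $G(x^k)\le\sqrt{2\Psi(w^k)}$ for all $k$. Every run of the modified algorithm converges to $w^*$ Q-quadratically.*

**Proof.** We have $\bar G\ge G\ge0$ and $y\ge0$. So the reset does not increase $\Psi$, and $G(x^k)\le\|\Phi(w^k)\|$. Lemma 3.1 concerns a single iteration, and so applies to the point computed before the reset. The reset removes the term $Y_k\mathbf e_y$ from (3.3). Thus $E_k\le\epsilon_0$ implies $E_{k+1}\le E_k/2$ and $E_{k+1}\lesssim e_k^2+\beta_k\lesssim E_k^2$. ∎

## 5 Some Examples

Let $\kappa=2$ or $\kappa\ge3$. Consider the convex problem with

$$f(x)=-x_1+\tfrac12x_2^2,\qquad g(x,v)=x_1+x_2v-|v|^\kappa,\qquad V=[-1,2],\qquad p=1.$$

Its unique minimizer is $x^*=0$, with $u^*=1$ and $v^*=0$. Condition (C2) holds, since $\omega(x^*,v^*)=0$. Near $z^*$,

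$$K(0,z)=\big(u-1,\ \ x_2+uv,\ \ x_1+x_2v-|v|^\kappa,\ \ -x_2+\kappa|v|^{\kappa-2}v\big).$$

In the variables $(x_1,x_2,u,v)$ we find

$$\hat K_z(0,z^*)=\begin{pmatrix}0&0&1&0\\0&1&0&1\\1&0&0&0\\0&-1&0&c\end{pmatrix},\qquad\hat K_1(0,z^*)=\begin{pmatrix}0\\0\\0\\-1/2\end{pmatrix},$$

where $c=2$ for $\kappa=2$ and $c=0$ for $\kappa\ge3$. The matrix is nonsingular, so (C1) holds by the block triangular form of $\Phi'$. Since $h(v)=|v|^\kappa$, (C4) holds with $\theta=1/\kappa$. The $x_2$-component of $\xi$ is $1/(2+2c)\ne0$.

By Lemma 3.1, the algorithm produces a run whenever $\bar t$, $\|z^0-z^*\|$ and $y_0$ are small enough. By Theorem 4.2 and Proposition 4.1, both $\{w^k\}$ and $\{x^k\}$ have the R-order shown in Table 1, in every run.

| $\kappa$ | One-step exponent $1+\theta$ from Lemma 3.1 | Exact R-order |
|---|---|---|
| $2$ | $3/2$ | $\sqrt3\approx1.732$ |
| $4$ | $5/4$ | $\sqrt{5/2}\approx1.581$ |
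| $(5+\sqrt{17})/2$ | $(9-\sqrt{17})/4$ | $q_0\approx1.562$ |
| $6$ | $7/6$ | $5/3$ |
| $\kappa>6$ | $1+1/\kappa$ | $2-2/\kappa$ |

Table 1: Orders of convergence of Algorithm 3.1.

The third row shows that Theorem 4.3 is sharp. The order is not monotone in $\kappa$: beyond this row, a flatter constraint gives faster convergence. The modified algorithm of Theorem 4.4 is Q-quadratic in every row.

## 6 Final Remarks

At a BD-regular solution, the cost of the aggregated constraint is governed by the volume of the nearly active indices. When all active points are nondegenerate, the order $\sqrt3$ arises for an interior point of an interval. A logarithmic loss arises for end points of an interval and for an interior point of a rectangle. In the remaining cases there is no loss.

The results are local and assume that the integrals are evaluated exactly. They do not use the global convergence theorem of [11], and we make no global claim for the modified algorithm beyond the inequalities in Theorem 4.4. We do not know whether (C2) and (C3) can be removed from the converse part of Theorem 4.1.
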